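# A Short Proof of the Finite Confidence Bound for Pure Exploration by Solving Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In pure exploration, a learner samples the arms of a bandit until it can answer a question about their means with a prescribed confidence. Degenne, Koolen and Ménard (2019) showed that no-regret learners, combined with optimism and tracking, achieve a sample complexity that is bounded at every confidence level and optimal in the limit.

We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumption. The delicate part of the original proof is a separate count of the rounds spent on a wrong answer. We replace it by a triangle inequality, which shows that the oracle allocation earns a fixed fraction of the value of the game in those rounds too. The theorem then follows from a weighted sum of the regret bounds.

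## 1 Introduction

A pure exploration algorithm must choose informative experiments, but which experiments are informative depends on the unknown environment. Degenne, Koolen and Ménard [3] let online learners solve this design problem while it is being estimated. Our subject is their main result, [3, Theorem 2].

There are $K\ge2$ arms with distributions in a one-parameter exponential family. We write $d(x,y)$ for the Kullback–Leibler divergence between the members with means $x$ and $y$. On vectors, $d$ acts coordinatewise. The mean vector $\mu$ lies in a known set $\mathcal M$, and a non-constant map $i^*$ assigns to each model its correct answer in a finite set $\mathcal I$. Let $\neg i=\{\lambda\in\mathcal M: i^*(\lambda)\neq i\}$, and abbreviate $i^*(\mu)$ to $i^*$.

The difficulty of $\mu$ is measured by the value of a zero-sum game [1, 2],
$$
D_\mu=\max_{w\in\triangle_K}\ \inf_{\lambda\in\neg i^*}\ \langle w,d(\mu,\lambda)\rangle ,
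$$
where $\triangle_K$ is the simplex. An algorithm with error probability at most $\delta$ needs about $\log(1/\delta)/D_\mu$ samples [8]. We assume $D_\mu>0$, since the theorem is vacuous otherwise. The maximum is attained by upper semicontinuity, and we fix a maximiser $w^*$, the *oracle allocation*. The only property of it that we need is
$$
\langle w^*,d(\mu,\lambda)\rangle\ge D_\mu\qquad\text{for all }\lambda\in\neg i^*. \tag{1}
$$

**Contributions.** The algorithm of [3] keeps a pair of learners for each answer and runs the pair belonging to its current guess. The original analysis uses fourteen lemmas and has two stages. The first stage bounds the number of wrong guesses. It uses Chernoff information to find an under-sampled arm at the last occurrence of each wrong guess, and follows that arm back in time through a floor built into the optimistic gains. The second stage treats the correct guesses with the minimax theorem.

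Our proof has one stage. Every arm learner is compared with the same allocation $w^*$, and a wrong guess is handled within its own round. We need no Chernoff information, backward argument, floor or minimax theorem. The tracking and concentration bounds are proved here as well, the latter from Ville's inequality.

**Related work.** Solving games with no-regret learners goes back to [5], and the tracking and stopping rules to [8]. Algorithms with one learner per answer were extended to linear bandits in [4] and to combinatorial bandits in [10], where the floor and Chernoff information remain.

More direct analyses exist for other algorithms. LinGame-C [4] learns over arm–answer pairs. Its design uses the fact that the information against the alternative of a wrong answer is zero, and so does our proof.

The closest argument is that of Réda, Tirinzoni and Degenne [12], whose Gaussian optimistic gains dominate the true objective whatever the guess. Related arguments appear in [9, Lemma E.18] and [13, Appendix F]. The observation that a wrong guess implies little collected information is also used in [13]. Poiani, Bernasconi and Celli [11] compare Track-and-Stop directly with $w^*$.

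These more direct arguments concern a single learner facing an exact minimisation, or an exact game solver, so they do not give the theorem of [3]. We take from them the idea of using one comparator in all rounds. What we add is that the unmodified gains of [3] dominate the value of the game *up to a constant factor*, whatever the opponent plays, and that this factor never reaches the leading term.

The tracking invariant and the final summation of tail probabilities follow [3]. The peeling argument follows [6, 7].

## 2 The algorithm and its finite confidence bound

### 2.1 Model and assumption

**Assumption 1** ([3, Assumption 2]). $\mathcal M\subseteq J^K$ for a compact interval $J$ inside the open interval of possible means.

The variance $V(u)$ of the distribution with mean $u$ is continuous and positive, so $0<v\le V\le\sigma^2$ on $J$ for some constants $v,\sigma^2$. Recall that $d(x,y)=\int_y^x\frac{x-u}{V(u)}\,du$. Hence on $J^2$ the divergence is at most some $D$, is convex and $L$-Lipschitz in its first argument for some $L$, and satisfies
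$$
\frac{(x-y)^2}{2\sigma^2}\le d(x,y)\le\frac{(x-y)^2}{2v}.
$$
Put $\kappa=4\sigma^2/v\ge4$. For $x,y,z\in J$ we obtain
$$
|d(x,z)-d(y,z)|\le L\sqrt{2\sigma^2 d(x,y)}, \tag{2}
$$
and, from $(x-y)^2\le2(x-z)^2+2(y-z)^2$, the relaxed triangle inequality
$$
d(x,y)\le\frac\kappa2\,\big(d(x,z)+d(y,z)\big). \tag{3}
$$

### 2.2 Algorithmic ingredients

Let $N_t$ be the vector of sample counts after $t$ rounds, and $\hat\mu_t$ the vector of empirical means projected onto $J^K$. The inputs are a threshold $\beta(t,\delta)\ge0$ and, for $a,b>0$, the exploration bonus
$$
f(t)=\widehat W\big((1+a)(1+b)\log t\big),\qquad \widehat W(x)=x+\log x+\tfrac12 .
$$
The bonus is positive and increasing for $t\ge2$.

**Algorithm 1** ([3]). In rounds $s=1,\dots,K$, pull arm $s$ and let $w_s$ be the corresponding basis vector. In each round $t>K$:

1. *Guess.* Let $\mathcal C_t=\{\xi\in J^K: N_{t-1}^k\,d(\hat\mu_{t-1}^k,\xi^k)\le f(t-1)\text{ for all }k\}$. Choose $\tilde\mu_t\in\mathcal M\cap\mathcal C_t$ and set $i_t=i^*(\tilde\mu_t)$. If the intersection is empty, take any $i_t$.
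2. *Test.* Stop and answer $i_t$ if $\inf_{\lambda\in\neg i_t}\langle N_{t-1},d(\hat\mu_{t-1},\lambda)\rangle>\beta(t,\delta)$.
3. *Play.* The two learners attached to $i_t$ output $w_t\in\triangle_K$ and a distribution $q_t$ on $\neg i_t$.
4. *Update.* The first learner receives the gain $w\mapsto\langle w,U_t\rangle$, where
$$
U_t^k=\max\Big\{\frac{f(t-1)}{N_{t-1}^k},\ \max_{\xi\in\mathcal C_t}\mathbb E_{\lambda\sim q_t}d(\xi^k,\lambda^k)\Big\}.
$$
The second receives the loss $\ell_t(\lambda)=\langle w_t,d(\hat\mu_{t-1},\lambda)\rangle$.
5. *Track.* With $W_t=\sum_{s\le t}w_s$, pull an arm minimising $N_{t-1}^k/W_t^k$.

Let $\tau_\delta$ be the number of samples drawn.

**Variants.** In [3], $\tilde\mu_t$ is a particular point of $\mathcal M\cap\mathcal C_t$. The inner maximum in step 4 is taken there over the endpoints of an interval, which is equivalent by convexity. The restriction of $\mathcal C_t$ to $J^K$ is that of [3, Appendix D.1].

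The learners may move in either order. The test may also be run for all answers, or with unprojected means, since both changes only increase the statistic. We use only that the inequality in step 2 fails when $t\le\tau_\delta$.

**Regret.** For $K<t\le\tau_\delta$, let $S_i=\{s:K<s\le t,\ i_s=i\}$. As in [3], the learners come with regret bounds $R_t^k,R_t^\lambda\ge0$. That is, for all $i\in\mathcal I$, $w\in\triangle_K$ and $\lambda\in\neg i$,
$$
\sum_{s\in S_i}\langle w-w_s,U_s\rangle\le R_t^k,\qquad
\sum_{s\in S_i}\big(\mathbb E_{q_s}\ell_s-\ell_s(\lambda)\big)\le R_t^\lambda. \tag{4}
$$
We write $R_t=R_t^k+R_t^\lambda$.

### 2.3 Proof scheme and sample complexity result

Call a round $s$ with $K<s\le\tau_\delta$ *good* if $\mu\in\mathcal C_s$, and *bad* otherwise. Let $B_t$ be the number of bad rounds up to $t$. At time $t$, the information collected against $\neg i$ is
$$
Z_i=\inf_{\lambda\in\neg i}\langle W_t,d(\mu,\lambda)\rangle .
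$$
The proof combines three facts.

1. In a good round, $w^*$ gains at least $D_\mu$ if the guess is right, and at least $D_\mu/\kappa$ if it is wrong.
2. Over the rounds in $S_i$, $w^*$ gains at most $Z_i$, up to regret and estimation error.
3. Before stopping, $Z_{i^*}$ is at most about $\beta(t,\delta)$. Every other $Z_i$ is zero.

We add these bounds with weight $1$ on the right answer and weight $\kappa$ on the others. By the third fact, $\kappa$ multiplies only error terms. The estimation errors are measured by
$$
H(t)=L\sqrt{2\sigma^2f(t)}\,\big(K^2+2\sqrt{Kt}\big)+f(t)\big(K^2+K\log t\big)=\mathcal O\big(\sqrt{t\log t}\big).
$$

**Proposition 1.** On every run of Algorithm 1, every good round $t$ satisfies
$$
t\le\frac{\beta(t,\delta)}{D_\mu}+\frac{\kappa}{D_\mu}\Big(|\mathcal I|R_t+3H(t)+2D(K^2+B_t)\Big).
$$

Late bad rounds are unlikely, and this gives the theorem.

**Theorem 1** ([3, Theorem 2]). Under Assumption 1, Algorithm 1 satisfies
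$$
\mathbb E_\mu[\tau_\delta]\le T_0(\delta)+\frac{2eK}{a^2},\qquad
T_0(\delta)=\sup\Big\{t\in\mathbb N:\ 2\le t\le\frac{\beta(t,\delta)}{D_\mu}+C_\mu\big(R_t^\lambda+R_t^k+h(t)\big)\Big\},
$$
with $C_\mu=\kappa|\mathcal I|/D_\mu$ and $h(t)=3H(t)+2D\big(K^2+t^{1/(1+b)}\big)$. In particular, $h(t)=\mathcal O(\sqrt{t\log t})$ for $b\ge1$.

The complete proof is in Appendices A–C. The term $t^{1/(1+b)}$ is also present in [3], whose proof ends by taking $b=1$. The explicit constants differ: $\kappa/D_\mu$ replaces a multiple of an inverse Chernoff information, and may be larger or smaller.

## 3 Smaller exploration bonuses

The proof has two by-products. Neither is needed for Theorem 1.

**Removing the floor.** The term $f(t-1)/N_{t-1}^k$ in $U_t^k$ is only ever bounded from above, so Theorem 1 remains true if it is deleted. For Gaussian arms this term was already known to be superfluous [10].

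**Small $b$.** Since Proposition 1 is linear in $B_t$, we can also take its expectation directly. This gives the rate $\sqrt{t\log t}$ for $b<1$ as well, under a condition met by the usual thresholds and regret bounds.

**Corollary 1.** Suppose that $\beta(t,\delta)$ and $R_t$ are nondecreasing and concave in real $t\ge2$. Then for every $b\ge0$, Theorem 1 holds with $h(t)=c\sqrt{t\log t}$, where $c$ depends only on $a,b,K,J$ and the exponential family.

The proof is in Appendix D.

## 4 Conclusion

A wrong guess in a good round puts both $\mu$ and one of its alternatives in the confidence box. No opponent can be close to both, so optimism rewards the oracle allocation in that round. This is why Algorithm 1 needs no separate analysis of its wrong guesses. We have not tried to optimise the lower order terms or to remove Assumption 1.

## A Concentration

We use Ville's inequality [14]: a nonnegative martingale with mean one ever reaches a level $c>0$ with probability at most $1/c$.

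**Lemma 1.** Let $t\ge8$ and $x>1$. The probability that $N_s^k\,d(\hat\mu_s^k,\mu^k)>\widehat W(x)$ for some arm $k$ and some $K\le s\le\min\{t,\tau_\delta\}$ is at most $2eKe^{-x}\log t$.

*Proof.* Let $y=\widehat W(x)>1$. Since $\log x+\frac12\le x/\sqrt e$, we have $y\le(1+1/\sqrt e)\,x\le\sqrt e\,x$. Equivalently, $ye^{-y}\le e^{-x}$.

Let $\gamma=y/(y-1)$. By convexity, $\log\gamma=\int_{y-1}^y du/u\ge1/(y-\frac12)$. As $\log t\ge2$, the range $[1,t]$ is covered by at most $(y-\frac12)\log t+1\le y\log t$ intervals of the form $[n_0,\gamma n_0]$.

Fix such an interval and an arm $k$. Draw the samples of this arm in advance, and let $m_n$ be the projected average of the first $n$. Suppose that $m_n>\mu^k$ and $n\,d(m_n,\mu^k)>y$ for some $n$ in the interval. Then $n_0\,d(m_n,\mu^k)>y-1$. So $m_n$, and hence also the unprojected average, exceeds the non-random point $z>\mu^k$ defined by $n_0\,d(z,\mu^k)=y-1$. (If $J$ has no such point, the event is empty.)

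The likelihood ratio of mean $z$ to mean $\mu^k$ on $n$ samples increases with their average, and equals $e^{n\,d(z,\mu^k)}$ when the average is $z$. It has therefore reached $e^{y-1}$. By Ville's inequality, this has probability at most $e^{1-y}$.

The case $m_n<\mu^k$ is symmetric. A union bound gives $2K\,y\,e^{1-y}\log t\le2eKe^{-x}\log t$. ∎

Only $y>1$ and $ye^{-y}\le e^{-x}$ were used, so the lemma also covers the Lambert-function form of the bonus in [3, Appendix B].

## B Tracking

Fix $t$ with $K<t\le\tau_\delta$, and define
$$
r(n)=L\sqrt{\frac{2\sigma^2f(t)}{n}}+\frac{f(t)}n,\qquad \rho_s=\sum_{k}w_s^k\,r(N_{s-1}^k).
$$

**Lemma 2.** We have $W_s^k\le N_{s-1}^k+K$ for all $k$ and $K<s\le t$. Moreover, $\sum_{s=K+1}^t\rho_s\le H(t)$.

*Proof.* The coordinates of $N_{s-1}$ sum to $s-1$ and those of $W_s$ sum to $s$. So the arm $j$ pulled in round $s$ has $N_{s-1}^j\le W_s^j$. Since $N_K=W_K$ and $W$ is nondecreasing, no count ever exceeds its cumulative weight by more than one. Summing $N_{s-1}^j\le W_s^j+1$ over $j\ne k$ gives the first claim.

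As $r$ is decreasing, $r(N_{s-1}^k)\le r(\max\{1,u-K\})$ for all $u\in[W_{s-1}^k,W_s^k]$. This interval has length $w_s^k$, so
$$
\sum_{s=K+1}^t w_s^k\,r(N_{s-1}^k)\le K\,r(1)+\int_1^{W_t^k}r(u)\,du
\le K\,r(1)+2L\sqrt{2\sigma^2f(t)W_t^k}+f(t)\log t .
$$
Sum over $k$ and use $\sum_k\sqrt{W_t^k}\le\sqrt{Kt}$. ∎

## C Sample complexity proof

In C.1–C.3 we fix a good round $t$ and prove Proposition 1. Set $\kappa_{i^*}=1$ and $\kappa_i=\kappa$ for $i\ne i^*$. Inequalities between vectors are coordinatewise.

### C.1 The gain of the oracle allocation in one round

We claim that every good round $s$ satisfies
$$
D_\mu\le\kappa_{i_s}\langle w^*,U_s\rangle. \tag{5}
$$
Both $\mu$ and $\tilde\mu_s$ lie in $\mathcal C_s$, so $U_s$ dominates both $\mathbb E_{\lambda\sim q_s}d(\mu,\lambda)$ and $\mathbb E_{\lambda\sim q_s}d(\tilde\mu_s,\lambda)$.

If $i_s=i^*$, then $q_s$ is a distribution on $\neg i^*$, and averaging (1) over it gives (5).

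If $i_s\ne i^*$, then $\tilde\mu_s\in\neg i^*$, and (1) and (3) give
$$
D_\mu\le\langle w^*,d(\mu,\tilde\mu_s)\rangle
\le\frac\kappa2\,\mathbb E_{\lambda\sim q_s}\big\langle w^*,\,d(\mu,\lambda)+d(\tilde\mu_s,\lambda)\big\rangle
\le\kappa\langle w^*,U_s\rangle .
$$

### C.2 From gains to information

Let $K<s\le t$. By (2) and the definition of $\mathcal C_s$,
$$
\langle w_s,U_s\rangle\le\mathbb E_{q_s}\ell_s+\rho_s .
$$
For $\lambda\in\mathcal M$, using (2) in a good round and $\ell_s\le D$ in a bad one,
$$
\ell_s(\lambda)\le\langle w_s,d(\mu,\lambda)\rangle+\rho_s+D\,\mathbf 1\{s\text{ bad}\}.
$$
Now take any answer $i$ and any $\lambda\in\neg i$. The two regret bounds (4) yield
$$
\begin{aligned}
\sum_{s\in S_i}\langle w^*,U_s\rangle
&\le R_t^k+\sum_{s\in S_i}\big(\mathbb E_{q_s}\ell_s+\rho_s\big)\\
&\le R_t+\sum_{s\in S_i}\big(\ell_s(\lambda)+\rho_s\big)\\
&\le R_t+\langle W_t,d(\mu,\lambda)\rangle+\sum_{s\in S_i}\big(2\rho_s+D\,\mathbf 1\{s\text{ bad}\}\big).
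\end{aligned}
$$
For $i\ne i^*$ choose $\lambda=\mu$, which makes the middle term zero. For $i=i^*$ take the infimum over $\lambda$, which makes it $Z_{i^*}$. Multiply by $\kappa_i$ and sum over $i$. There are $t-K-B_t$ good rounds and all gains are nonnegative, so (5) and Lemma 2 give
$$
D_\mu(t-K-B_t)\le Z_{i^*}+\kappa\big(|\mathcal I|R_t+2H(t)+DB_t\big). \tag{6}
$$

### C.3 Information before stopping

We have
$$
\inf_{\lambda\in\neg i^*}\langle N_{t-1},d(\hat\mu_{t-1},\lambda)\rangle\le\beta(t,\delta)+Kf(t).
$$
Indeed, if $i_t=i^*$, the infimum is at most $\beta(t,\delta)$ because the algorithm did not stop. Otherwise $\tilde\mu_t\in\neg i^*\cap\mathcal C_t$, and the infimum is at most $Kf(t)$.

For every $\lambda\in\mathcal M$, Lemma 2 followed by (2) with $\mu\in\mathcal C_t$ gives
$$
\langle W_t,d(\mu,\lambda)\rangle\le K^2D+\langle N_{t-1},d(\hat\mu_{t-1},\lambda)\rangle+L\sqrt{2\sigma^2f(t)}\sum_k\sqrt{N_{t-1}^k}.
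$$
The last sum is at most $\sqrt{Kt}$. Taking the infimum over $\neg i^*$, we get
$$
Z_{i^*}\le\beta(t,\delta)+H(t)+K^2D .
$$
Insert this into (6) and use $D_\mu\le D$ and $\kappa\ge1$. This proves Proposition 1. ∎

### C.4 The expected stopping time

Assume $T_0(\delta)<\infty$, and let $t>T_0(\delta)$. Since $C_\mu D\ge4$, we have $t>8\big(K^2+t^{1/(1+b)}\big)$.

Suppose that $\tau_\delta\ge t$. By Proposition 1 and the definition of $T_0(\delta)$, either round $t$ is bad or $B_t>t^{1/(1+b)}$. In both cases the last bad round $s\le t$ has $s-1\ge t^{1/(1+b)}$. Some arm $k$ then satisfies
$$
N_{s-1}^k\,d(\hat\mu_{s-1}^k,\mu^k)>f(s-1)\ge\widehat W\big((1+a)\log t\big).
$$
Lemma 1 therefore gives $\mathbb P_\mu(\tau_\delta\ge t)\le2eK\,t^{-1-a}\log t$. This bound is decreasing for $t\ge e$, so
$$
\mathbb E_\mu[\tau_\delta]\le T_0(\delta)+\sum_{t>T_0(\delta)}\mathbb P_\mu(\tau_\delta\ge t)
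\le T_0(\delta)+2eK\int_1^\infty\frac{\log u}{u^{1+a}}\,du
=T_0(\delta)+\frac{2eK}{a^2}.
$$
This proves Theorem 1. ∎

## D Proof of Corollary 1

The proof of Proposition 1 used only that $f$ is positive and nondecreasing, so it applies for all $b\ge0$.

Let $B$ be the total number of bad rounds. By Lemma 1, for $n\ge8$, round $n+1$ is bad with probability at most $2eK\,n^{-1-a}\log n$. Hence $\mathbb E_\mu[B]\le\bar B:=8+2eK/a^2$.

Choose $c_0$ such that $3H(t)+2DK^2\le c_0\sqrt{t\log t}$ for all $t\ge2$, and put
$$
G(t)=\frac{\beta(t,\delta)}{D_\mu}+C_\mu\big(R_t+c_0\sqrt{t\log t}\big).
$$
This function is nondecreasing and concave, and $G(K)\ge K$.

For $n\ge K$, let $T=\min\{\tau_\delta,n\}$. Let $t$ be the last good round up to $T$, or $t=K$ if there is none. Proposition 1 gives
$$
T\le t+B\le G(T)+3C_\mu DB .
$$
By Jensen's inequality, $m=\lceil\mathbb E_\mu[T]\rceil$ satisfies $m\le G(m)+4C_\mu D\bar B$. Since $m\log m\ge1$, this shows that $m\le T_0(\delta)$ when $h(t)=(c_0+4D\bar B)\sqrt{t\log t}$. Letting $n\to\infty$ gives $\mathbb E_\mu[\tau_\delta]\le T_0(\delta)$. ∎
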